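# The Optimal Rate of Inexact Proximal Alternating Directions Methods for Convex Programs with Unknown Inexact Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex program $\min\{\theta_1(x)+\theta_2(y): Ax=y\}$ that has a KKT point. Suppose that the subproblems of the proximal alternating directions method are solved to a fixed relative tolerance $\nu\in(0,1)$, and that the inexact terms are not revealed. The usual correction steps cannot then be formed. We give a correction that uses only past iterates. With it, the objective error and the constraint violation of a weighted average of $N$ iterates are $O(N^{-a_\nu})$, where $a_\nu=1-\frac1\pi\arcsin\nu$. We also prove a matching lower bound in high dimension. It applies to every randomized method that learns $\theta_1$ only from such subproblem solutions and keeps the ratio of the penalty to the proximal parameter bounded. The worst-case rate over all matrices $A$ is thus determined up to a factor independent of $N$.

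**Keywords:** structured variational inequalities; inexact alternating directions method; relative error; fractional powers; optimal complexity

## 1 Introduction

The subject of this paper is the separable convex program

$$\text{minimize }\ \Theta(z)=\theta_1(x)+\theta_2(y)\quad\text{subject to }\ Ax-y=0, \tag{1}$$

where $z=(x,y)\in R^n\times R^m$. Set constraints on $x$ and $y$ are absorbed into $\theta_1$ and $\theta_2$ as indicator functions. A typical instance is the minimization of $\frac12\|Dx-b\|^2+\mu\|Ax\|_1$.

With a multiplier $\lambda$ and $w=(x,y,\lambda)$, the optimality conditions form the structured variational inequality

$$0\in\mathcal T(w):=\big(\partial\theta_1(x)-A^T\lambda,\ \ \partial\theta_2(y)+\lambda,\ \ Ax-y\big). \tag{2}$$

Two assumptions are in force throughout.

**Assumption A.** $\theta_1$ and $\theta_2$ are closed, proper and convex.

**Assumption B.** Problem (2) has a solution $w^*=(z^*,\lambda^*)$. We write $\mathcal W^*$ for the set of solutions and $\Theta^*=\Theta(z^*)$.

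Building on [2, 3], Peng and Wu [1] introduced an inexact proximal alternating directions method (In-PADM). For parameters $r,\beta>0$, its prediction phase passes from $w^k$ to a point $\hat w^k$ with

$$0\in\partial\theta_1(\hat x^k)-A^T[\lambda^k-\beta(A\hat x^k-y^k)]+r(\hat x^k-x^k)+\xi_x^k, \tag{3}$$

$$0\in\partial\theta_2(\hat y^k)+\lambda^k-\beta(A\hat x^k-\hat y^k)+\xi_y^k, \tag{4}$$

$$\hat\lambda^k=\lambda^k-\beta(A\hat x^k-\hat y^k). \tag{5}$$

The inexact terms may be any vectors such that

$$\|\xi_x^k\|\le\nu r\|x^k-\hat x^k\|,\qquad \|\xi_y^k\|\le\tfrac25\nu\beta\|y^k-\hat y^k\|, \tag{6}$$

where $\nu\in(0,1)$. In [1] the factor $\frac25$ is replaced by the smaller number $\frac1{2\sqrt2}$, so (6) covers their conditions. The correction phase is

$$w^{k+1}=w^k-\alpha_k\big[M(w^k-\hat w^k)-(\xi_x^k,\xi_y^k,0)\big],\qquad M=\operatorname{diag}(rI,\beta I,\beta^{-1}I), \tag{7}$$

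or a twin step that uses exact subgradients at $\hat w^k$.

Thus the inexact terms are arbitrary, but they must be *known*. They are unknown when gradients are noisy, or when an inner solver returns only a point and a guarantee of accuracy.

The correction cannot simply be omitted. Let $\nu=\sin\vartheta$ with $0<\vartheta<\pi/2$, and let $r=\beta=1$. On $R^2=\mathbb C$ take $\theta_1=0$, $\theta_2$ the indicator of $\{0\}$, $A=\sigma I$ and $y^0=0$. Put $\tilde\sigma=\sigma e^{i\vartheta}/\cos\vartheta$. Then $\hat x=x+\tilde\sigma\hat\lambda$, $\hat\lambda=\lambda-\sigma\hat x$ satisfies (3)–(6). This linear map has eigenvalues $(1\pm i\sqrt{\sigma\tilde\sigma})^{-1}$, and one of them has modulus greater than 1 for small $\sigma>0$.

The same dependence on the error is found in the hybrid proximal methods [6, 11] and in the relative-error multiplier methods [7, 8, 9, 10], which feed the subproblem residual into a correction or an auxiliary sequence. With this information the ergodic rate $O(1/N)$ of the exact method [12] can be retained [10, 11]. Without it, the standard results require summable or decaying tolerances [4, 5, 13], or a special objective and a different criterion [16]. Le, Mordukhovich and Théra [14] allow bounded nonsummable errors and reach a neighborhood of the solution set. Vasin et al. [15] study unknown relative errors in gradients; for saddle problems their admissible error level depends on a condition number. To our knowledge, no method was known to converge under (3)–(6) alone when the inexact terms are unknown.

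We determine the best possible rate in this situation. Put

$$a_\nu=1-\frac{\arcsin\nu}{\pi}\in\Big(\frac12,1\Big).$$

- With fixed $r,\beta$ and a new correction, a weighted average of the predictors has objective error and constraint violation $O(N^{-a_\nu})$ (Theorem 4.1).
- For every $a\in(\frac12,a_\nu)$, another choice of parameters makes the best KKT residual $O(N^{-a})$, and the residual of the whole sequence tends to zero (Theorem 4.2).
- In high dimension, no method that accesses $\theta_1$ only through (3) and (6), with $\beta/r$ bounded, beats the order $N^{-a_\nu}$ in either sense (Theorem 5.1).

The lower bound uses a matrix $A$ with a nontrivial kernel, and Section 6 shows that this is necessary. The known lower bounds for exact first-order information [17, 18] have order $1/N$, which corresponds to $\nu=0$.

The upper bound rests on two features of the problem. The step (5) is exact, and the operators in (3) and (4) are subdifferentials. We make no claim for general monotone operators.

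Several tools are borrowed. Fractional integration as a source of phase margin goes back to Bode [19]. We use the discrete kernels of [20], with weights in the style of Halpern [21]. Combining subgradient inequalities by means of a matrix with nonpositive off-diagonal entries is the multiplier technique of [22, 23, 24]. Lemma 3.2 is an inequality of Kato's type [25] with a remainder, proved through positive definite functions as in [26].

Section 2 states the method. Section 3 contains the estimates that control the unknown inexact terms, and Section 4 derives the convergence rates. Section 5 proves the lower bound. Section 6 discusses implementation, and Section 7 concludes.

## 2 The proposed method

For real $\gamma$, let $\omega_j(\gamma)=\gamma(\gamma+1)\cdots(\gamma+j-1)/j!$ be the coefficient of $t^j$ in $(1-t)^{-\gamma}$. Put $\Lambda_k=\omega_k(4)=\binom{k+3}{3}$. Choose $p$ and $q$ with

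$$0<p\le\tfrac12,\qquad 0<q\le\frac{\arccos\nu}{\pi},\qquad\text{and put } a=p+q. \tag{8}$$

The largest choices of $p$ and $q$ give $a=a_\nu$.

**The proposed method.** Start from any $w^0$. For $k=0,1,\dots$:

1). Obtain $\hat x^k$ satisfying (3) and (6).

2). Obtain $\hat y^k$ satisfying (4) and (6).

3). Compute $\hat\lambda^k$ by (5).

4). Set

$$z^{k+1}=z^0-\sum_{j=0}^{k}\frac{\Lambda_j}{\Lambda_{k+1}}\,\omega_{k+1-j}(a)\,(z^j-\hat z^j), \tag{9}$$

$$\lambda^{k+1}=\lambda^0-\sum_{j=0}^{k}\frac{\Lambda_j}{\Lambda_{k+1}}\,\frac{\omega_{k+1-j}(a)+5\,\omega_{k+1-j}(q-p)}{6}\,(\lambda^j-\hat\lambda^j). \tag{10}$$

After any number $N\ge1$ of iterations, the averaged output is

$$\bar z^N=\frac{\sum_{k<N}c_k\hat z^k}{\sum_{k<N}c_k},\qquad c_k=\Lambda_k\sum_{j=k}^{N-1}\omega_{j-k}(-p)\frac{\omega_j(4-q)}{\Lambda_j}. \tag{11}$$

**Remark.** Step 4 involves neither the inexact terms nor any subgradient. The iterates do not depend on $N$.

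We now fix notation. The substitution

$$(x,y,\lambda,A)\to(\sqrt r\,x,\ \sqrt\beta\,y,\ \lambda/\sqrt\beta,\ \sqrt{\beta/r}\,A)$$

preserves the method and turns $M$ into $I$. *The lemmas and proofs of Sections 3 and 4 therefore take $r=\beta=1$.* Write

$$u^k=(u_x^k,u_y^k)=z^k-\hat z^k,\qquad \rho^k=A\hat x^k-\hat y^k,$$

$$\tilde\lambda^k=\lambda^k-\beta(A\hat x^k-y^k),\qquad \tilde w^k=(\hat z^k,\tilde\lambda^k).$$

For $r=\beta=1$ we have $\lambda^k-\hat\lambda^k=\rho^k$ and $\tilde\lambda^k=\hat\lambda^k+u_y^k$, and (3)–(4) say that

$$g^k:=\big(A^T\tilde\lambda^k+u_x^k-\xi_x^k,\ \ -\tilde\lambda^k+u_y^k-\xi_y^k\big)\in\partial\Theta(\hat z^k). \tag{12}$$

Fix $N$. A symbol such as $u$ denotes the sequence $(u^0,\dots,u^{N-1})$, and a fixed vector is identified with a constant sequence. Matrices of order $N$ act on the index $k$, and $\langle u,v\rangle=\sum_k(u^k)^Tv^k$. Let $S$ be the lower shift matrix, and set

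$$\Delta=I-S,\quad \Lambda=\operatorname{diag}(\Lambda_k),\quad B=\Lambda^{-1/2}\Delta\Lambda^{1/2},\quad H=\tfrac12(B+B^T),\quad e=\Lambda^{1/2}\mathbf 1 .$$

The matrices $S$ and $I-B$ are nilpotent, so all complex powers of $\Delta$ and $B$ are defined by finite binomial series. Bold letters denote weighted sequences, as in $\mathbf u=\Lambda^{1/2}u$. Since $\omega_0=1$, formulas (9)–(10) become

$$\Lambda^{1/2}(\hat z-z^0)=-B^{-a}\mathbf u,\qquad \Lambda^{1/2}(\hat\lambda-\lambda^0)=-\big(\tfrac16B^{-a}+\tfrac56B^{p-q}\big)\boldsymbol\rho. \tag{13}$$

The subgradient inequalities will be combined by the matrix

$$Z=\Lambda^{1/2}(B^T)^qB^p\Lambda^{1/2}=\Lambda(\Delta^T)^q\Lambda^{-1}\Delta^p\Lambda. \tag{14}$$

The letter $C$ denotes positive constants that depend only on $p$ and $q$.

## 3 Estimates for the unknown inexact terms

**Lemma 3.1**

(a) $H\succeq\frac1{2N}I$, and $\|B^\alpha s\|^2\le2\langle B^\alpha s,s\rangle$ for all $s$ and $0<\alpha\le1$.

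(b) $\|B^\alpha e\|\le CN^{2-\alpha}$ for $0\le\alpha\le\frac32$.

(c) The off-diagonal entries of $Z$ are nonpositive, and its row and column sums are nonnegative. The column sums are the numbers $c_k$ of (11), and $\sum_kc_k\ge N^{4-a}/C$.

**Proof:** For $0<\alpha\le1$ put $b_j^\alpha=-\omega_j(-\alpha)$, so that $\Delta^\alpha=I-\sum_{j\ge1}b_j^\alpha S^j$. The numbers $b_j^\alpha$, $j\ge1$, are nonnegative and nonincreasing, and their sum is 1.

(a) The matrix $V=I-B$ is a weighted shift with entries $\sqrt{k/(k+3)}$, $1\le k<N$. Hence $\|V\|\le1-\frac1{2N}$, which gives the bound on $H$. Moreover $\|I-B^\alpha\|\le\sum_jb_j^\alpha\|V\|^j\le1$, which is the second assertion.

(b) The $k$th entry of $B^\alpha e=\Lambda^{-1/2}\Delta^\alpha\Lambda\mathbf 1$ is $\omega_k(4-\alpha)/\sqrt{\Lambda_k}$. It lies between two positive constant multiples of $(k+1)^{3/2-\alpha}$.

(c) For $k>j$, the $(k,j)$ entry of $(\Delta^T)^q\Lambda^{-1}\Delta^p$ is

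$$-\frac{b^p_{k-j}}{\Lambda_k}+\sum_{k<i<N}\frac{b^q_{i-k}\,b^p_{i-j}}{\Lambda_i}\le-\frac{b^p_{k-j}}{\Lambda_k}\Big(1-\sum_{i>k}b^q_{i-k}\Big)\le0 .$$

For $k<j$, exchange $p$ and $q$.

Next, $Z\mathbf 1=\Lambda(\Delta^T)^qt$, where $t_k=\omega_k(4-p)/\omega_k(4)$ is positive and decreasing. Hence $Z\mathbf 1\ge0$. Exchanging $p$ and $q$ gives $Z^T\mathbf 1=c\ge0$. Finally, the entrywise estimate in (b) gives $\sum_kc_k=\langle B^qe,B^pe\rangle\ge N^{4-a}/C$. ∎

For $0<\alpha\le\frac12$ define

$$Q_\alpha(s)=\langle B^{2\alpha}s,s\rangle-\cos(\pi\alpha)\|B^\alpha s\|^2,$$

and let $Q'_\alpha$ be the same form with $B^T$ in place of $B$. The nonnegativity of these forms will absorb the inexact terms. The second part of the next lemma will absorb the initial error, and it is what allows equality in (8).

**Lemma 3.2** Let $0<\alpha\le\frac12$. Then $Q_\alpha\ge0$ and $Q'_\alpha\ge0$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for all sequences $s$ and $\phi$,

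$$|\langle B^{2\alpha}s,\phi\rangle|\le\Gamma\, Q_\alpha(s)^{1/2},\qquad |\langle (B^T)^{2\alpha}s,\phi\rangle|\le\Gamma\, Q'_\alpha(s)^{1/2},$$

where $\Gamma=C_\alpha N^{1-\alpha}\big(\|B\phi\|+\|\phi\|/N\big)$.

**Proof:** For $0\le\alpha<\frac12$ we have the classical integral [29, §3.981]

$$\int_{-\infty}^{\infty}\frac{\cosh\alpha t}{\cosh(t/2)}e^{-i\tau t}\,dt=\frac{4\pi\cos(\pi\alpha)\cosh\pi\tau}{\cosh2\pi\tau+\cos2\pi\alpha}.$$

The right side is at least $\cos\pi\alpha$ times its value at $\alpha=0$. By Fourier inversion,

$$\frac{\cosh\alpha t-\cos\pi\alpha}{\cosh(t/2)}=\int e^{i\tau t}\,\chi(d\tau),$$

where $\chi$ is a positive measure with exponential tails and mass $1-\cos\pi\alpha\le1$. For $\alpha=\frac12$ this holds with the unit mass at 0.

Put $\gamma_\tau=\alpha-\frac12+i\tau$. Taking $t=\log(\zeta/\mu)$ with $\zeta,\mu>0$ gives

$$\kappa(\zeta,\mu):=\frac{\zeta^{2\alpha}-2\cos(\pi\alpha)\zeta^\alpha\mu^\alpha+\mu^{2\alpha}}{\zeta+\mu}=\int\zeta^{\gamma_\tau}\mu^{\bar\gamma_\tau}\chi(d\tau). \tag{15}$$

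Multiply (15) by $\zeta+\mu$ and compare Taylor coefficients at $(1,1)$. The tails of $\chi$ justify differentiation under the integral. Now replace each monomial $(1-\mu)^l(1-\zeta)^j$ by $(V^T)^lV^j$, where $V=I-B$. Only finitely many terms survive, and we obtain

$$B^{2\alpha}+(B^T)^{2\alpha}-2\cos(\pi\alpha)(B^T)^\alpha B^\alpha=\int (B^{\gamma_\tau})^*(B+B^T)B^{\gamma_\tau}\chi(d\tau).$$

Therefore

$$Q_\alpha(s)=\int\|B^{\gamma_\tau}s\|_H^2\,\chi(d\tau)\ge0 .$$

For fixed $\mu>0$, (15) likewise gives $\kappa(B,\mu)s=\int\mu^{\bar\gamma_\tau}B^{\gamma_\tau}s\,\chi(d\tau)$. By the Cauchy–Schwarz inequality,

$$\|\kappa(B,\mu)s\|_H\le\mu^{\alpha-1/2}Q_\alpha(s)^{1/2}. \tag{16}$$

Expanding $B^T\phi=2H\phi-B\phi$ shows that $\|B^T\phi\|_{H^{-1}}=\|B\phi\|_{H^{-1}}$. So Lemma 3.1(a) yields

$$\max\big\{\|(B^T+\mu)\phi\|_{H^{-1}},\ \|(B+\mu)\phi\|_{H^{-1}}\big\}\le\sqrt{2N}\big(\|B\phi\|+\mu\|\phi\|\big). \tag{17}$$

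Consider the quadratic polynomial

$$f(h)=\big\langle(B^{2\alpha}-2h\cos(\pi\alpha)B^\alpha+h^2)s,\ \phi\big\rangle .$$

It satisfies $f(\mu^\alpha)=\langle\kappa(B,\mu)s,(B^T+\mu)\phi\rangle$. Take $\mu=j^{1/\alpha}/N$ for $j=1,2,3$. By (16) and (17),

$$|f(jN^{-\alpha})|\le\sqrt2\,N^{1-\alpha}\big(\|B\phi\|+3^{1/\alpha}\|\phi\|/N\big)Q_\alpha(s)^{1/2}.$$

Every quadratic satisfies $f(0)=3f(h)-3f(2h)+f(3h)$, and the first estimate follows.

The matrix $B^T$ has the same symmetric part $H$, and (17) covers both cases. The same argument therefore proves the assertions about $Q'_\alpha$. ∎

Let $(\alpha,\alpha')$ be $(p,q)$ or $(q,p)$. For a vector $d$, let $\phi=(B^{\alpha'}e)d$ be the sequence with entries $(B^{\alpha'}e)_k\,d$. Lemma 3.1(b) gives $\Gamma\le CN^{2-a}\|d\|$. By Young's inequality,

$$\begin{aligned}|\langle B^{2\alpha}s,\phi\rangle|&\le\tfrac16Q_\alpha(s)+CN^{4-2a}\|d\|^2,\\ |\langle (B^T)^{2\alpha}s,\phi\rangle|&\le\tfrac16Q'_\alpha(s)+CN^{4-2a}\|d\|^2.\end{aligned} \tag{18}$$

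Put $\delta=\cos\pi q-\nu$, which is nonnegative by (8).

**Lemma 3.3** Let $\|\boldsymbol\xi\|\le\nu\|\mathbf u\|$, $s=B^{-q}\mathbf u$ and $\phi=(B^pe)d$. Then

$$\big\langle\mathbf u-\boldsymbol\xi,\ (B^T)^q(\phi-s)\big\rangle\le-\tfrac14Q_q(s)-\tfrac\delta2\|\mathbf u\|^2+CN^{4-2a}\|d\|^2 .$$

**Proof:** Put $t=s-\phi$. The left side is at most

$$-\langle B^{2q}s,t\rangle+\tfrac\nu2\|B^qs\|^2+\tfrac\nu2\|(B^T)^qt\|^2 .$$

We also have

$$2\langle B^{2q}s,t\rangle=\langle B^{2q}s,s\rangle-\langle B^{2q}s,\phi\rangle+\langle B^{2q}t,t\rangle+\langle B^{2q}\phi,t\rangle .$$

Hence the left side is at most

$$-\tfrac12Q_q(s)-\tfrac12Q'_q(t)-\tfrac\delta2\|\mathbf u\|^2+\tfrac12\langle B^{2q}s,\phi\rangle-\tfrac12\langle(B^T)^{2q}t,\phi\rangle .$$

Apply (18) to the last two terms. ∎

## 4 Convergence of the proposed method

For $\lambda\in R^m$, put $\mathcal G_\lambda(z)=\Theta(z)-\Theta^*-\lambda^T(Ax-y)$. This function is convex in $z$, and $\mathcal G_{\lambda^*}\ge0$ by (2).

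**Lemma 4.1** For every $N\ge1$ and every $\lambda\in R^m$,

$$\sum_{k<N}c_k\mathcal G_\lambda(\hat z^k)+\frac\delta5\|\mathbf u\|^2+\frac{\cos\pi p}6\|\boldsymbol\rho\|^2\le CN^{4-2a}\big(\|z^0-z^*\|^2+\|\lambda^0-\lambda\|^2\big). \tag{19}$$

**Proof:** For each $k$,

$$\big(Z(\hat z-z^*)\big)_k=(Z\mathbf 1)_k(\hat z^k-z^*)+\sum_{j\ne k}(-Z_{kj})(\hat z^k-\hat z^j),$$

and all coefficients are nonnegative by Lemma 3.1(c). Take the inner product with the subgradient $g^k$ of (12) and sum over $k$. Convexity gives

$$\sum_kc_k\big(\Theta(\hat z^k)-\Theta^*\big)\le\langle g,Z(\hat z-z^*)\rangle .$$

Since $Ax^*=y^*$ and $\sum_kc_k\lambda^T\rho^k=\langle\lambda,Z\rho\rangle$, it follows that

$$\sum_kc_k\mathcal G_\lambda(\hat z^k)\le J_x+J_y+J_\lambda,$$

where

$$J_x=\langle u_x-\xi_x,Z(\hat x-x^*)\rangle,\quad J_y=\langle u_y-\xi_y,Z(\hat y-y^*)\rangle,\quad J_\lambda=\langle\hat\lambda-\lambda+u_y,Z\rho\rangle .$$

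*The $x$ block.* Put $s_x=B^{-q}\mathbf u_x$ and $\phi_x=(B^pe)(x^0-x^*)$. By (13) and (14),

$$J_x=\langle\mathbf u_x-\boldsymbol\xi_x,(B^T)^q(\phi_x-s_x)\rangle .$$

Condition (6) gives $\|\boldsymbol\xi_x\|\le\nu\|\mathbf u_x\|$. By Lemma 3.3,

$$J_x\le-\tfrac\delta2\|\mathbf u_x\|^2+CN^{4-2a}\|x^0-x^*\|^2 . \tag{20}$$

*The $y$ block.* Define $s_y$ and $\phi_y$ in the same way. Then

$$J_y=\tfrac25\big\langle\mathbf u_y-\tfrac52\boldsymbol\xi_y,(B^T)^q(\phi_y-s_y)\big\rangle+\tfrac35\langle B^{2q}s_y,\phi_y\rangle-\tfrac35\langle B^{2q}s_y,s_y\rangle .$$

Apply Lemma 3.3, (18) and Lemma 3.1(a) to the three terms, in this order. The contributions $\mp\frac1{10}Q_q(s_y)$ cancel, leaving

$$J_y\le-\tfrac\delta5\|\mathbf u_y\|^2-\tfrac3{10}\|B^{2q}s_y\|^2+CN^{4-2a}\|y^0-y^*\|^2 . \tag{21}$$

*The multiplier block.* Put $s_\lambda=B^{-p}\boldsymbol\rho$ and $\phi_\lambda=(B^qe)(\lambda^0-\lambda)$. By (13) and (14),

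$$J_\lambda=\big\langle\phi_\lambda-\tfrac16s_\lambda-\tfrac56B^{2p}s_\lambda+B^{2q}s_y,\ B^{2p}s_\lambda\big\rangle .$$

We use (18) with $\alpha=p$, together with

$$\langle s_\lambda,B^{2p}s_\lambda\rangle=Q_p(s_\lambda)+\cos(\pi p)\|\boldsymbol\rho\|^2,\qquad \langle v,v'\rangle-\tfrac56\|v'\|^2\le\tfrac3{10}\|v\|^2 .$$

The result is

$$J_\lambda\le-\frac{\cos\pi p}6\|\boldsymbol\rho\|^2+\tfrac3{10}\|B^{2q}s_y\|^2+CN^{4-2a}\|\lambda^0-\lambda\|^2 . \tag{22}$$

Adding (20)–(22) proves (19). ∎

The theorems are stated for general $r,\beta>0$. Let $R=\|w^0-w^*\|_M$.

**Theorem 4.1** Let Assumptions A and B hold. Take $p=\frac12$ and $q=\frac1\pi\arccos\nu$. For all inexact terms satisfying (6) and all $N\ge1$,

$$\sqrt\beta\,\|A\bar x^N-\bar y^N\|\le\frac{C R}{N^{a_\nu}},\qquad |\Theta(\bar z^N)-\Theta^*|\le\frac{C R\,\big(R+\|\lambda^*\|/\sqrt\beta\big)}{N^{a_\nu}},$$

where $C$ depends only on $\nu$.

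**Proof:** Lemma 4.1, Lemma 3.1(c) and Jensen's inequality give, for every $\lambda$,

$$\mathcal G_\lambda(\bar z^N)\le CN^{-a_\nu}\big(\|z^0-z^*\|^2+\|\lambda^0-\lambda\|^2\big).$$

Put $\bar\rho=A\bar x^N-\bar y^N$. If $\bar\rho\ne0$, choose $\lambda=\lambda^*-t\bar\rho/\|\bar\rho\|$ with $t>0$. Since $\mathcal G_{\lambda^*}\ge0$, we get $t\|\bar\rho\|\le CN^{-a_\nu}(R^2+t^2)$. Optimizing over $t$ proves the first bound.

The choice $\lambda=\lambda^*$ gives

$$0\le\Theta(\bar z^N)-\Theta^*-\bar\rho^T\lambda^*\le CN^{-a_\nu}R^2,$$

and the second bound follows. ∎

Define the KKT residual by $\operatorname{res}(w)=\inf\{\|v\|_{M^{-1}}:v\in\mathcal T(w)\}$.

**Theorem 4.2** Let Assumptions A and B hold, and let $\frac12<a<a_\nu$. Choose positive $p<\frac12$ and $q<\frac1\pi\arccos\nu$ with $p+q=a$. For all inexact terms satisfying (6),

$$\min_{k<N}\operatorname{res}(\tilde w^k)\le C'RN^{-a},\qquad \operatorname{res}(\tilde w^k)\le C'R\,(k+1)^{1/2-a},$$

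where $C'$ depends only on $p,q,\nu$. Every cluster point of $\{w^k\}$ lies in $\mathcal W^*$. If $\mathcal W^*$ is bounded, then $\operatorname{dist}(w^k,\mathcal W^*)\to0$. In particular, $\{w^k\}$ converges when the solution of (2) is unique.

**Proof:** Now $\delta>0$ and $\cos\pi p>0$. With $\lambda=\lambda^*$, (19) gives

$$\sum_{k<N}\Lambda_k\|w^k-\hat w^k\|^2\le C'N^{4-2a}R^2 .$$

By (12) and (6), $\operatorname{res}(\tilde w^k)\le2\|w^k-\hat w^k\|$. The two bounds follow from $\sum_{k<N}\Lambda_k\ge N^4/24$ and $\Lambda_{N-1}\ge N^3/6$.

We also obtain $w^k-\tilde w^k\to0$. The operator $\mathcal T$ is a subdifferential plus a skew linear map, so it is maximal monotone and has a closed graph. Hence cluster points are solutions.

A maximal monotone operator on a Euclidean space is locally bounded at each point where its value is nonempty and bounded [28, 12.37–12.38]. If $\mathcal W^*$ is bounded, we apply this to $\mathcal T^{-1}$ at 0. Then $\{\tilde w^k\}$ is bounded, and the remaining assertions follow. ∎

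## 5 Optimality of the rate

We now consider arbitrary methods. A method knows $A$ and $\theta_2$, may use randomness, and may perform any computation. Its only access to $\theta_1$ consists of $N$ calls to a solver. In each call it submits a point $(x,y,\lambda)$ and parameters $r,\beta>0$ with $\beta\le Kr$. It receives a point $\hat x$ satisfying (3) and the first condition in (6). At the end it outputs a point $\bar w=(\bar x,\bar y,\bar\lambda)$.

The method of Section 2 with $r=\beta=1$ and $w^0=0$ is of this kind, with $K=1$.

Write $\vartheta=\arcsin\nu$, and let $\Omega$ be the union of the two rays $\{te^{\pm i\vartheta}:t\ge0\}$. The first step is an estimate of Bernstein–Walsh type.

**Lemma 5.1** Let $N\ge1$ and $b\ge1$. There is a finitely supported probability measure $\eta$ on $\Omega$ such that

$$\int\frac{|\psi(\zeta)|^2}{|1+\zeta|}\,\eta(d\zeta)\ge\frac1{1100\,b\,N^{2a_\nu}}$$

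for every $\psi(\zeta)=P(\zeta)/\prod_{j=1}^N(\zeta+b_j)$ with $P$ monic of degree $N$ and $b_j\in[1,b]$.

**Proof:** The set $\Omega$ divides the plane into two sectors. The right one has opening $2\vartheta$ and contains no pole of $\psi$. The left one has opening $2\pi a_\nu$, and $f(\zeta)=(-\zeta)^{1/(2a_\nu)}$ maps it onto the right half-plane. On the left sector put

$$\Pi(\zeta)=\prod_{j=1}^N\frac{f(\zeta)-f(-b_j)}{f(\zeta)+f(-b_j)} .$$

Then $\psi\Pi$ is bounded and holomorphic there, and $|\Pi|=1$ on $\Omega$. Let $\varrho=b(2N+1)^{2a_\nu}$. For $|\zeta|=\varrho$ we have $|\Pi(\zeta)|\ge(N/(N+1))^N\ge\exp(-1)$.

For $\zeta\notin\Omega$, let $\eta_\zeta$ be the harmonic measure at $\zeta$ of the sector containing $\zeta$. In both sectors subharmonicity gives

$$\log|\psi(\zeta)|\le1+\int\log|\psi|\,d\eta_\zeta\qquad(|\zeta|=\varrho).$$

Let $\bar\eta$ be the average of $\eta_\zeta$ over the circle $|\zeta|=\varrho$. It does not depend on $\psi$. The function $\psi$ is holomorphic outside this circle and $\psi(\infty)=1$, so the mean of $\log|\psi|$ on the circle is nonnegative. Hence

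$$\int\log|\psi|\,d\bar\eta\ge-1 .$$

Map either sector onto the right half-plane by a power of $\pm\zeta/\varrho$. The base point goes to some $t_0$ with $|t_0|=1$. A boundary point $\zeta$ goes to an imaginary $t$ with $|\zeta|/\varrho=|t|^\gamma$, where $0<\gamma<2$. Thus

$$|1+\zeta|\le\varrho(1+|t|^\gamma)\le2\varrho\,|1+t|^2 .$$

The Poisson integral of $\log|1+t|$ is $\log|1+t_0|\le\log2$. So $\int\log|1+\zeta|\,d\bar\eta\le\log(8\varrho)$, and Jensen's inequality gives

$$\int\frac{|\psi|^2}{|1+\zeta|}\,d\bar\eta\ge\frac{\exp(-2)}{8\varrho}\ge\frac1{550\,bN^{2a_\nu}} .$$

It remains to discretize $\bar\eta$. Let $P$ range over the polynomials of degree at most $N$ with unit coefficient vector, and let $b_j$ range over $[1,b]$. The functions $|\psi|^2/|1+\zeta|$ then form a compact subset of $C_0(\Omega)$. Their $\bar\eta$-integrals are positive, and hence bounded away from zero.

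Take finitely supported probability measures converging weakly to $\bar\eta$. The convergence is uniform on this compact set, so one of these measures retains at least half of every integral. By homogeneity the same holds for monic $P$. ∎

In the following instances, the solver replaces the adjoint of a hidden matrix by a rotated copy. The reduction of an arbitrary method to a Krylov method follows the ideas of [17, 27].

**Theorem 5.1** Let $\nu\in(0,1)$, $K>0$ and $N\ge1$. There is an integer $m$ such that the following holds with $n=2m$, $A=(I\ \ 0)$ and $\theta_2$ the indicator of $\{0\}$.

For every method as above, there are a convex quadratic $\theta_1$, for which (2) has a solution of norm 1 with $\lambda^*=0$, and an admissible deterministic solver, such that with probability at least $\frac12$,

$$\min\Big\{|\Theta(\bar z)-\Theta^*|+\|A\bar x-\bar y\|,\ \ \operatorname{dist}(0,\mathcal T(\bar w))\Big\}\ge\frac{(1-\nu^2)^{1/4}}{100\sqrt{K+2}}\;N^{-a_\nu}.$$

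**Proof:** *The instance.* Apply Lemma 5.1 with $b=K+2$. Let $\zeta_1,\dots,\zeta_d$ be the atoms of $\eta$, with masses $\eta_i$. Put

$$t_i=\frac1{1+\zeta_i},\qquad \sigma_i=\sqrt{\operatorname{Re}t_i},\qquad \varepsilon^2=\frac{\cos\vartheta}{2200(K+2)N^{2a_\nu}} .$$

Note that $|\arg t_i|\le\vartheta$. Let $\ell=4d(2N+1)$, and identify $R^m$ with $(\mathbb C^\ell)^d$.

Let $\Sigma$, $\tilde\Sigma$ and $T=\Sigma\tilde\Sigma$ multiply the $i$th block by $\sigma_i$, $t_i/\sigma_i$ and $t_i$, respectively. Since $|\sigma_i-t_i/\sigma_i|=|\operatorname{Im}t_i|/\sigma_i$, we have

$$\|(\Sigma-\tilde\Sigma)v\|\le\nu\|\tilde\Sigma v\|\quad\text{for all }v. \tag{23}$$

Fix a unit vector $e_1\in\mathbb C^\ell$, and let $h$ have the blocks $\sqrt{\eta_i}\,e_1$, so that $\|h\|=1$. Let $U_1,U_2$ be independent Haar-distributed orthogonal matrices of order $m$. Put $G=U_1\Sigma U_2^T$ and

$$\theta_1(x_1,x_2)=\frac L2\|x_1-G(x_2-U_2h)\|^2,\qquad L=\max\Big\{\frac1\varepsilon,\ \max_i\frac1{\sigma_i}\Big\}.$$

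Then $x^*=(0,U_2h)$, $y^*=\lambda^*=0$ solves (2), and $\Theta^*=0$.

*The solver.* Given a call, put

$$v=\frac{\lambda+\beta y+rx_1}{\beta+r},\qquad \tau=\frac rL+\frac r{\beta+r}\ge\frac1{K+1},$$

$$\mu=r(T+\tau)^{-1}\big(U_1^Tv-\Sigma U_2^Tx_2+\Sigma h\big), \tag{24}$$

and return

$$\hat x_1=v-\frac{U_1\mu}{\beta+r},\qquad \hat x_2=x_2+\frac{U_2\tilde\Sigma\mu}r .$$

Substitution gives $L[\hat x_1-G(\hat x_2-U_2h)]=U_1\mu$, and hence $\nabla\theta_1(\hat x)=(U_1\mu,-U_2\Sigma\mu)$. So (3) holds with $\xi_x=(0,U_2(\Sigma-\tilde\Sigma)\mu)$. By (23), $\|\xi_x\|\le\nu r\|\hat x_2-x_2\|$, and the solver is admissible.

*What the method can learn.* We generate $U_1$ and $U_2$ only as they are needed. Let $E_j$ be the subspace on which $U_j$ has been revealed so far. Conditionally on the past, $U_j$ maps $E_j^\perp$ onto $(U_jE_j)^\perp$ by a uniformly distributed isometry.

Hence, for a vector $v$ determined by the past, $U_j^Tv$ can be generated as a vector of $E_j$ plus a multiple of the projection onto $E_j^\perp$ of a fresh standard Gaussian vector. Each call needs two such products. We use one more for $U_2^T\bar x_2$.

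Draw these $2N+1$ independent Gaussian vectors in advance. Let $F_i\subset\mathbb C^\ell$ be the complex span of their $i$th blocks, and let $F=F_1\times\dots\times F_d$. The space $F$ is invariant under $\Sigma$, $\tilde\Sigma$ and all $(T+\tau)^{-1}$.

Let $\tau_1,\tau_2,\dots$ be the successive values of $\tau$, and let

$$\mathcal R_k=\Big\{P(t)\Big/\prod_{j\le k}(t+\tau_j):\ \deg P<k\Big\},\qquad\mathcal R_0=\{0\}.$$

We claim that after $k$ calls

$$E_1\subset\mathcal R_k(T)\Sigma h+F,\qquad E_2\subset\mathcal R_k(T)Th+F .$$

Indeed, the products with $U_1^T$ and $U_2^T$ preserve these inclusions. By (24), the next $\mu$ then lies in $\mathcal R_{k+1}(T)\Sigma h+F$. The answer adds only $\mu$ to $E_1$ and $\tilde\Sigma\mu$ to $E_2$. Since $\mathcal R_k\subset\mathcal R_{k+1}$, the claim follows by induction.

Consequently $h-U_2^T\bar x_2\in(I-Tf(T))h+F$ for some $f\in\mathcal R_N$. Under $t=1/(1+\zeta)$, the function $1-tf(t)$ becomes a function $\psi$ of the form in Lemma 5.1, with $b_j=1+1/\tau_j\in[1,K+2]$.

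Put $g=G(\bar x_2-U_2h)$. Since $\sigma_i^2\ge|t_i|\cos\vartheta$,

$$\|g\|^2\ge\cos\vartheta\sum_i\eta_i\frac{|\psi(\zeta_i)|^2}{|1+\zeta_i|}\operatorname{dist}(e_1,F_i)^2 .$$

The projection of $e_1$ onto $F_i$ has expected squared norm $(2N+1)/\ell=1/(4d)$. By Markov's inequality and a union bound, with probability at least $\frac12$ we have $\operatorname{dist}(e_1,F_i)^2\ge\frac12$ for all $i$. On this event, Lemma 5.1 gives $\|g\|\ge\varepsilon$.

*The error.* We may assume $\bar y=0$, since otherwise both quantities in the theorem are infinite. By the choice of $L$,

$$\Theta(\bar z)+\|A\bar x-\bar y\|=\frac L2\|\bar x_1-g\|^2+\|\bar x_1\|\ge\|g\|-\frac1{2L}\ge\frac\varepsilon2,$$

$$\operatorname{dist}(0,\mathcal T(\bar w))^2\ge L^2\|G^T(\bar x_1-g)\|^2+\|\bar x_1\|^2\ge\frac{\|g\|^2}2\ge\frac{\varepsilon^2}{2} .$$

The number $\varepsilon/2$ exceeds the stated bound. By Fubini's theorem, some fixed pair $U_1,U_2$ gives probability at least $\frac12$ over the randomness of the method. ∎

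**Remark.** These instances have $\xi_y=0$, so they also satisfy the original conditions of [1].

## 6 Practical implementation

Unknown inexact terms arise already in a single gradient step. Let $\theta_1$ have an $L_f$-Lipschitz gradient on $R^n$, and put

$$h(x)=\nabla\theta_1(x)-A^T[\lambda^k-\beta(Ax-y^k)].$$

Suppose that only a vector $\tilde h$ with $\|\tilde h-h(x^k)\|\le\nu_0\|\tilde h\|$ is available, where $\nu_0<\nu$. Then $\hat x^k=x^k-\tilde h/r$ satisfies (3) with $\xi_x^k=\tilde h-h(\hat x^k)$. The first condition in (6) holds as soon as

$$r\ge\frac{L_f+\beta\|A\|^2}{\nu-\nu_0}.$$

For $\nu_0=0$ this is the choice in [1, Lemma 5.2].

The next lemma reduces the tolerance of a solver whose reference point can be moved without changing the subproblem.

**Lemma 6.1** Let $\Phi$ be closed, proper and $\alpha$-strongly convex, and let $0<\sigma<1$. Suppose that for any reference point $v$ a solver returns $\hat v$ with $\operatorname{dist}(0,\partial\Phi(\hat v))\le\sigma\alpha\|v-\hat v\|$. Put

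$$v_{l+1}=v_l-(1-\sigma^2)(v_l-\hat v_l),\qquad\epsilon_l=\frac{\sigma^{l+1}}{1-\sigma}.$$

If $\epsilon_l<1$, then

$$\operatorname{dist}(0,\partial\Phi(\hat v_l))\le\frac{\epsilon_l}{1-\epsilon_l}\,\alpha\|v_0-\hat v_l\| .$$

**Proof:** Let $v^\circ$ minimize $\Phi$. Put $u=v_l-\hat v_l$, $d=v_l-v^\circ$ and $\delta_l=\operatorname{dist}(0,\partial\Phi(\hat v_l))/\alpha$. Strong convexity gives $\|d-u\|\le\delta_l\le\sigma\|u\|$. Therefore

$$\|d-(1-\sigma^2)u\|^2-\sigma^2\|d\|^2=(1-\sigma^2)\big(\|d-u\|^2-\sigma^2\|u\|^2\big)\le0,$$

so $\|v_l-v^\circ\|\le\sigma^l\|v_0-v^\circ\|$. Since $\|u\|\le\|d\|/(1-\sigma)$, we obtain

$$\delta_l\le\epsilon_l\|v_0-v^\circ\|\le\epsilon_l\big(\|v_0-\hat v_l\|+\delta_l\big),$$

which is the assertion. ∎

Subproblem (4) is $\beta$-strongly convex. Because it has no proximal term, the point $y^k$ enters only its tolerance. By Lemma 6.1, any solver with $\|\xi_y\|\le\sigma\beta\|y-\hat y\|$, $\sigma<1$, can therefore meet (6) after a fixed number of calls. So the factor $\frac25$ has no influence on the optimal exponent, which is set by the tolerance of the $x$-subproblem alone.

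Subproblem (3) depends on $(x^k,\lambda^k)$ only through $rx^k+A^T\lambda^k$. Suppose that $A$ is injective and that linear systems with $A^T$ can be solved. A change of the reference point can then be offset by a change of the submitted multiplier. Lemma 6.1 now makes both tolerances as small as we wish, and Theorem 4.1 gives every exponent below 1. This covers the compressed sensing model of [1], where $A=I$. It also shows that the kernel of $A$ in Theorem 5.1 is needed.

Step 4 requires no product with $A$. As written, it stores all past differences $w^j-\hat w^j$ and uses $O(k)$ vector operations at iteration $k$. Our complexity statements count subproblem solutions only, and we report no numerical experiments.

## 7 Conclusions

For the convex program (1), the prediction phase of In-PADM can be used with any tolerance $\nu<1$ without knowing its inexact terms. For bounded $\beta/r$, the optimal dimension-free rate over all matrices $A$ is of exact order $N^{-1+(\arcsin\nu)/\pi}$ for the objective error plus the constraint violation. The same exponent is the supremum of those attainable for the KKT residual. Compared with the rate $1/N$ available for known inexact terms, the loss is a factor $N^{(\arcsin\nu)/\pi}$.

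We have not shown that the iterates converge to a single point when the solution is not unique. It also remains open whether a bounded number of stored vectors suffices for the optimal rate.
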